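# Sparse Solutions Amplify Privacy: Optimal One-Shot Methods for Structured Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private sparse learning methods often add Gaussian noise to $d$ coordinates and then keep only $k$ of them. When the second step is treated as post-processing, dense data require noise of order $\sqrt d$. Noise of order $\sqrt k$ is known to suffice if the coordinates can be chosen greedily. We show that greediness is unnecessary. We prove a composition theorem in which $d$ private mechanisms cost about as much as $m$ of them whenever the output has a unique certificate that reveals $m$ values. The certificate need not be found sequentially. As a result, one Gaussian perturbation followed by any exact solver is private with noise $\tilde O(\sqrt k)$ for matchings, matroid intersections and the Held–Karp relaxation. For maximum-weight matching, this reduces the error from $\tilde O(k^2/\epsilon)$ to $O(k^{3/2}\log(ed/k)\sqrt{\log(1/\delta)}/\epsilon)$, which we show is optimal up to an absolute constant. The theorem also removes the polynomial dependence on $d$ from Gaussian iterative hard thresholding and from objective perturbation for the Lasso.

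*Keywords:* Sparse learning, differential privacy, composition, combinatorial optimization

## 1. Introduction

Sparse models explain high-dimensional data with a small number of features. A basic way to fit one is to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{z=1}^n f_z(x)\quad\text{subject to}\quad \|x\|_0\le k. \tag{1}$$

Wang and Gu [25] and Liang et al. [16] approach Problem (1) under differential privacy (DP) by adding Gaussian noise to each gradient and applying hard thresholding (HT). Their analyses protect the entire noisy gradient, although HT discards almost all of it. The noise is therefore proportional to the Euclidean norm of a per-example gradient, which is of order $\sqrt d$ for dense features such as genotypes.

The usual remedy, called peeling, selects the $k$ coordinates one at a time and pays $\sqrt k$ by composition [3, 9]. It works because the best support can be built greedily. In structured sparse learning [1], however, the support must belong to a prescribed family, and the selection step becomes

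$$\max_{x\in\mathcal P}\ \langle w,x\rangle. \tag{2}$$

Here $\mathcal P$ is a public polytope, usually the convex hull of the allowed supports. The vector $w$ depends on the data, and one example can change *every* coordinate of $w$ by up to $\Delta$.

Greedy selection already fails when the features form a matrix and the model allows one feature per row and column. Problem (2) is then maximum-weight matching. To our knowledge, the best published error bounds for this problem are the generic ones in Table 1, and both are $\tilde O(k^2)$ on a $k\times k$ matrix.

We show that adding noise once and calling a non-private solver is optimal for such problems. The paper makes four contributions.

- We prove a composition theorem for outputs that have a unique sparse certificate (Theorem 4.2). It applies to Gaussian coordinates and to arbitrary pure-DP mechanisms. In particular, HT itself amplifies privacy.
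- We prove that Gaussian perturbation of Problem (2) needs noise $\tilde O(\sqrt m)$ if, after an arbitrarily small relaxation, at most $m$ constraints other than nonnegativity can be tight at once (Theorem 5.1). Matchings, matroid intersections and the Held–Karp relaxation all have $m=O(k)$.
- We prove a lower bound that matches in $k$, $d$, $\epsilon$ and $\delta$ simultaneously (Theorem 5.4). We also show that sparse vertices alone do not suffice for the upper bound (Proposition 5.6).
- We prove that objective perturbation for the Lasso needs noise $\tilde O(\sqrt m)$ to release an $m$-sparse solution when the features are only bounded entrywise (Theorems 6.1 and 6.2).

**Table 1:** Expected additive error for Problem (2), up to constants. Solutions use at most $k$ of $d$ coordinates, $\Delta=1$, $\ell=\log(1/\delta)\le k$ and $\Lambda_k=\log(ed/k)$.

| Method | Reference | Constraint | Error |
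|---|---|---|---|
| Exponential mechanism | [17] | any family | $k^2\Lambda_k/\epsilon$ |
| Gaussian noise, post-processing | as in [16] | any family | $k\sqrt{d\Lambda_k\ell}/\epsilon$ |
| Greedy selection | [8, 9, 19] | one matroid | $k^{3/2}\log d\,\sqrt\ell/\epsilon$ |
| DP-LP-HT | This work | matchings, two matroids, Held–Karp | $k^{3/2}\Lambda_k\sqrt\ell/\epsilon$ (optimal) |

Section 2 reviews earlier work and Section 3 fixes notation and assumptions. Section 4 proves the composition theorem. Sections 5 and 6 apply it to Problem (2) and to the Lasso, and Section 7 concludes.

## 2. Related work

### 2.1. Differential privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one example.

One-shot top-$k$ selection with noise $\tilde O(\sqrt k)$ is known for Laplace noise [9, 20] and Gumbel noise [8]. Pagh et al. [19] obtain optimal input perturbation for spanning trees by showing that it simulates a private greedy algorithm. Lebensold et al. [14] study the selection of a single coordinate with Gaussian noise. Sealfon [22] treats matchings under the weaker requirement that adjacent weight vectors are close in $l_1$.

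The closest predecessor of Theorem 4.2 is the target-charging technique of Cohen and Lyu [7], which charges only for those private calls whose outputs hit a target. Their calls are made in sequence, and each target is determined by earlier outputs. In an optimal basis of a linear program, the threshold for each coordinate depends on all basic coordinates at once. Our proof replaces the martingale argument with a uniqueness property.

Our lower bound adapts the fingerprinting and group-privacy arguments of Steinke and Ullman [23, 24], who obtained the factor $\sqrt k\log d$ for top-$k$ selection.

### 2.2. Optimization methods

Hsu et al. [11] classify private linear programs by the part that depends on the data. Objective perturbation is due to Chaudhuri et al. [5]. Kifer et al. [12] extend it to nonsmooth penalties and handle high dimension with a separate support-selection stage. Cai et al. [3, 4] obtain near-optimal sparse estimators by peeling at every iteration.

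Two ideas in Section 4 have antecedents outside privacy. Random deletion of constraints appears in Clarkson's analysis of linear programs [6], and product formulas for the law of a generating set appear in stochastic geometry [13]. The polyhedral descriptions and uncrossing inequalities in Section 5 are classical [21].

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude, and $\pi_I$ keeps the entries indexed by $I$. The letter $Z$ denotes a standard Gaussian variable or vector. In one dimension, $\mathbb P[|Z|>t]\le e^{-t^2/2}$. Throughout, $0<\epsilon\le1$, $0<\delta\le e^{-2}$, $1\le m\le d$, and

$$\ell=\log(1/\delta),\qquad \Lambda_m=\log(ed/m),\qquad \sigma^2(m,\Delta,\epsilon,\delta)=\frac{300\,\Delta^2(m+\ell)\,\ell\,\Lambda_m}{\epsilon^2}. \tag{3}$$

### 3.1. Rényi differential privacy

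**Definition 2** ([18]). For $\alpha>1$, a mechanism is $(\alpha,\rho)$-RDP if its output densities $p,q$ on any two adjacent datasets satisfy

$$\int p^\alpha q^{1-\alpha}\le e^{(\alpha-1)\rho}. \tag{4}$$

RDP is preserved by post-processing, and $\rho$ adds under adaptive composition [18]. Inequality (4) also passes to limits in total variation, because Rényi divergence is lower semicontinuous [10].

**Lemma 3.1.** *Let $p,q$ be nonnegative functions satisfying (4) with $\alpha=1+2\ell/\epsilon$ and $\rho\le\epsilon/2$. Then $\int_{\{p>e^\epsilon q\}}p\le\delta$. In particular, $(\alpha,\rho)$-RDP with these parameters implies $(\epsilon,\delta)$-DP.*

*Proof.* By Markov's inequality, the integral is at most $e^{(\alpha-1)(\rho-\epsilon)}\le e^{-\ell}$. □

### 3.2. Assumptions

These assumptions are needed only for the learning applications.

**Assumption 1.** For all $x$ and any two possible examples $z,z'$, we have $\|\nabla f_z(x)-\nabla f_{z'}(x)\|_\infty\le G$.

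**Assumption 2** (level $s$, radius $r$). The comparator $x^*$ has $k^*\ge1$ nonzero entries. For every $J\supseteq\mathrm{supp}(x^*)$ with $|J|\le s$, the restriction of $f$ to $\mathbb R^J$ is convex and $L_s$-smooth. It is also $\rho_s$-strongly convex within distance $r$ of $x^*$. We write $\kappa=L_s/\rho_s$.

## 4. The certified composition

Let $Y_1,\dots,Y_d$ be the outputs of $d$ mechanisms run independently on one dataset. A certificate reveals a few of them and states that each of the others lies in some set.

**Definition 3.** An *$m$-sparse certificate system* is a countable collection of labels $c$. Each label has

- a set $B_c\subseteq[d]$ with $|B_c|\le m$;
- a measurable set $\Omega_c$ of values for $y_{B_c}$;
- for every $i\notin B_c$, a set $I_{c,i}(y_{B_c})$ of values for $y_i$, with measurable graph.

For $J\subseteq[d]$, the label $c$ is *valid for $(J,y)$* if $B_c\subseteq J$, $y_{B_c}\in\Omega_c$, and $y_i\in I_{c,i}(y_{B_c})$ for all $i\in J\setminus B_c$. We require that **at most one label is valid for each pair $(J,y)$**. The system is *complete* if some label is almost surely valid for $([d],Y)$.

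The *release* is the valid label for $([d],Y)$ together with $Y_{B_c}$. If $Y_i$ has law $P_i$ and density $p_i$, the release has density

$$p(c,y)=\mathbb I(y\in\Omega_c)\prod_{i\in B_c}p_i(y_i)\prod_{i\notin B_c}P_i\big(I_{c,i}(y)\big). \tag{5}$$

Its total mass is one if the system is complete. Define $q$ in the same way from the laws $Q_i$ on an adjacent dataset. Below, $P_i$ and $Q_i$ always have the same null sets.

### 4.1. Differential Privacy Guarantee of the certified composition

We first reduce the analysis to one coordinate.

**Lemma 4.1.** *Let $0\le\theta\le1/5$ and $\zeta\ge0$. Suppose that for every $i$ there is a probability law $\tilde Q_i$, with density $\tilde q_i$, such that*

$$p_i^\alpha q_i^{1-\alpha}\le e^\theta\tilde q_i,\qquad P_i(I)^\alpha Q_i(I)^{1-\alpha}\le\tilde Q_i(I)\,e^{\zeta+\theta\tilde Q_i(I^c)} \tag{6}$$

*for all non-null sets $I$. Then every $m$-sparse certificate system satisfies $\int p^\alpha q^{1-\alpha}\le\exp(d\zeta+\frac94\theta m)$.*

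*Proof.* For $t\in[0,1]$,

$$(1-t)e^{\theta t}\le\frac{1-t}{1-\theta t}\le\theta+(1-\theta)(1-t).$$

Apply this with $t=\tilde Q_i(I^c)$, and note that $e^\theta/(1-\theta)\le e^{9\theta/4}$. By (5) and (6),

$$p^\alpha q^{1-\alpha}(c,y)\le e^{d\zeta+\frac94\theta m}\;\mathbb I(y\in\Omega_c)\prod_{i\in B_c}(1-\theta)\tilde q_i(y_i)\prod_{i\notin B_c}\Big[\theta+(1-\theta)\tilde Q_i\big(I_{c,i}(y)\big)\Big].$$

Now draw $\tilde Y\sim\prod_i\tilde Q_i$, and form $J$ by deleting each index of $[d]$ independently with probability $\theta$. Integrated over $y$, the expression after the exponential factor is exactly the probability that $c$ is valid for $(J,\tilde Y)$. These events are disjoint, so their probabilities sum to at most one. □

**Theorem 4.2.** *The release of an $m$-sparse certificate system satisfies (4) in each of the following cases.*

*(a) Each $Y_i$ is the output of an arbitrary $(\epsilon_0,0)$-DP mechanism. With $u=e^{\epsilon_0}-1$, we may take any $\alpha\le1/(4u)$ and $\rho=6\alpha mu^2$.*

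*(b) $Y\sim N(w(S),\sigma^2\mathbf I)$, where $\|w(S)-w(S')\|_\infty\le\Delta$ for adjacent datasets. If $\sigma^2\ge32\alpha^2\Lambda_m\Delta^2$, we may take $\rho=17\alpha m\Lambda_m\Delta^2/\sigma^2$.*

*In case (b), the choice (3) meets the hypotheses of Lemma 3.1. The release of a complete system is then $(\epsilon,\delta)$-DP.*

*Proof.* Suppose $g''\ge-K$ between $0$ and $\alpha h$. Convexity of $g(v)+Kv^2/2$ gives

$$\alpha g(h)-(\alpha-1)g(0)\le g(\alpha h)+\tfrac12\alpha(\alpha-1)Kh^2. \tag{7}$$

We use (7) to verify (6), dropping the index $i$.

**Part (a).** We have $|p/q-1|\le u$. Hence $\tilde Q=Q+\alpha(P-Q)$ is a probability law with $\tilde Q\ge\frac34Q$. Inequality (7) with $g(v)=\log(1+v)$ and $K=16/9$ gives

$$(1+h)^\alpha\le(1+\alpha h)\exp\big(\tfrac89\alpha(\alpha-1)h^2\big)\qquad\text{for }|h|\le u.$$

Put $\theta=\frac52\alpha(\alpha-1)u^2\le\frac5{32}$ and $\zeta=0$. The choice $h=p/q-1$ proves the first inequality in (6).

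For the second, take $h=P(I)/Q(I)-1$. Then $|h|\le u\min\{1,Q(I^c)/Q(I)\}$, so

$$h^2\le2u^2Q(I^c)\le\tfrac83u^2\tilde Q(I^c).$$

Since $\frac89\cdot\frac83<\frac52$, condition (6) holds. Lemma 4.1 gives the claim because $\frac94\cdot\frac52<6$.

**Part (b).** After shifting and scaling, $Q=N(0,1)$ and $P=N(h,1)$ with $|h|\le\Delta/\sigma$. Put

$$\tilde Q=N(\alpha h,1),\qquad\tau=2\Lambda_m\ge2,\qquad\theta=3\alpha(\alpha-1)\tau\Delta^2/\sigma^2.$$

The hypothesis gives $\alpha|h|\sqrt\tau\le1/4$ and $\theta\le3/16$. The first inequality in (6) follows from the identity $p^\alpha q^{1-\alpha}=e^{\alpha(\alpha-1)h^2/2}\tilde q$.

Fix a non-null set $I$. Let $A_v$ be the event $v+Z\notin I$, let $t(v)=\mathbb P[A_v]$, and let $g=\log(1-t)$. We claim that

$$-g''(v)\le4\tau\,t(v)+8e^{-\tau/2}. \tag{8}$$

If $t(v)>1/2$, this follows from $g''(v)=\mathrm{Var}(Z\mid v+Z\in I)-1\ge-1$. If $t(v)\le1/2$, differentiation and the Cauchy–Schwarz inequality give

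$$-g''(v)=\frac{E[(Z^2-1);A_v]}{1-t(v)}+\frac{E[Z;A_v]^2}{(1-t(v))^2}\le4E[Z^2;A_v].$$

Moreover, $E[Z^2;A_v]\le\tau t(v)+E(Z^2-\tau)_+\le\tau t(v)+2e^{-\tau/2}$. This proves (8).

Next let $v$ lie between $0$ and $\alpha h$. Within distance $\sqrt\tau$ of $v$, the density ratio of $N(v,1)$ to $\tilde Q$ is at most $e^{1/4+1/64}<3/2$. Therefore

$$t(v)\le\tfrac32\tilde Q(I^c)+e^{-\tau/2}.$$

Substituting into (8) and using $e^{-\tau/2}=m/(ed)$ yields

$$-g''(v)\le6\tau\tilde Q(I^c)+3\tau m/d.$$

By (7), the second inequality in (6) holds with $\zeta=\theta m/(2d)$. The exponent in Lemma 4.1 is then $\frac{11}4\theta m\le17\alpha(\alpha-1)m\Lambda_m\Delta^2/\sigma^2$.

Finally, $\alpha=1+2\ell/\epsilon\le3\ell/\epsilon$. Under (3), we get $32\alpha^2\Lambda_m\Delta^2\le\sigma^2$ and $\rho\le0.17\epsilon$. □

### 4.2. Consequences for Gaussian hard thresholding

Consider the update used in [16, 25],

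$$x_{t+1}=\mathcal H_k\big(x_t-\eta(g_t+u_t)\big),\qquad u_t\sim N(0,\sigma^2\mathbf I),$$

where $g_t$ is the average gradient over a batch of $b$ examples.

**Corollary 4.2.1.** *Suppose Assumption 1 holds, the batches are chosen independently of the data, and no example belongs to more than $N$ batches.*

*(i) The sequence of iterates is $(\epsilon,\delta)$-DP for $\sigma^2=300G^2(kN+\ell)\ell\Lambda_k/(b\epsilon)^2$.*

*(ii) Suppose also that $b=n$, that Assumption 2 holds with $s=3k$ and $r=\infty$, that $k\ge(4\kappa^2+1)k^*$, and that $\eta=1/L_s$. Then*

$$\sqrt{E\|x_T-x^*\|^2}\le e^{-T/(2\kappa)}\|x_0-x^*\|+\frac3{\rho_s}\Big(\|\mathcal H_{3k}(\nabla f(x^*))\|+\sigma\sqrt{7k\Lambda_k}\Big).$$

*Proof.* Use the $k$-subsets $B$ as labels, with $\Omega_B=\mathbb R^B$ and

$$I_{B,i}(y_B)=\{t:|t|<\min_{j\in B}|y_j|\}.$$

This is a complete $k$-sparse certificate system, and its release is $\mathcal H_k(Y)$. Theorem 4.2(b) with $\Delta=G/b$, RDP composition and Lemma 3.1 prove (i).

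For (ii), let $I$ be the union of the supports of $x_t$, $x_{t+1}$ and $x^*$. The gradient step on $\mathbb R^I$ contracts distances by $1-1/\kappa$. We also use the inequality [15]

$$\|\mathcal H_k(y)-x^*\|^2\le\Big(1+\tfrac{2\sqrt{k^*}}{\sqrt{k-k^*}}\Big)\|y-x^*\|^2.$$

Together these give

$$\|x_{t+1}-x^*\|\le\Big(1-\frac1{2\kappa}\Big)\|x_t-x^*\|+\frac3{2L_s}\big(\|\mathcal H_{3k}(\nabla f(x^*))\|+\|\mathcal H_{3k}(u_t)\|\big).$$

With $\tau=2\Lambda_k$, we have $E\|\mathcal H_{3k}(u_t)\|^2\le\sigma^2(3k\tau+2de^{-\tau/2})\le7k\Lambda_k\sigma^2$. Apply Minkowski's inequality and iterate. □

Under Assumption 1, the post-processing analysis needs variance proportional to $d$. Corollary 4.2.1 replaces $d$ by $k\Lambda_k$ for $\ell\le kN$, with the update unchanged.

## 5. The DP-LP-HT

We now replace $\mathcal H_k$ by a linear program (LP). Algorithm 1 with $\psi(t)=t$ addresses Problem (2). With $\psi(t)=t^2$ and $\mathcal P$ the convex hull of the allowed supports, it performs model-based hard thresholding.

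**Algorithm 1** DP-LP-HT

1. **Input:** a polytope $\mathcal P$, a vector $w(S)$, a noise level $\sigma$, and $\psi(t)=t$ or $\psi(t)=t^2$.
2. Draw $Y=w(S)+\sigma Z$.
3. Use any exact solver to compute $\hat x=\arg\max_{x\in\mathcal P}\sum_i\psi(Y_i)x_i$.
4. **Output** $\hat x$ and $\pi_{\mathrm{supp}(\hat x)}(Y)$.

**Definition 4.** A system $Ax\le b$ is *$m$-thin* if there are vectors $b'\ge b$, arbitrarily close to $b$, such that every $x\ge0$ with $Ax\le b'$ makes at most $m$ rows tight. Nonnegativity constraints are not counted as rows. A polytope is *$m$-thin* if it is a nonempty face of a bounded set $\{x\ge0:Ax\le b\}$ whose system is $m$-thin.

The number of rows may be exponential.

### 5.1. Differential Privacy Guarantee of the DP-LP-HT

**Theorem 5.1.** *Let $\mathcal P$ be $m$-thin and let $w$ have $l_\infty$-sensitivity $\Delta$. Then Algorithm 1 has the RDP guarantee of Theorem 4.2(b). With $\sigma$ as in (3), it is $(\epsilon,\delta)$-DP.*

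*Proof.* Write $\mathcal P(b)=\{x\ge0:Ax\le b\}$, and let $\mathcal P$ be the face on which $\langle a,\cdot\rangle$ is maximal. Fix $t\ge0$ and use the objective $o_i=\psi(y_i)+ta_i$. When $y=Y$, the vector $o$ has a density.

**Part I: removing degeneracy.** Take $b'$ from Definition 4. The sets $\mathcal P(b'')$ are uniformly bounded for $b''$ near $b'$. By compactness, the bound of $m$ tight rows therefore persists in a neighborhood of $b'$.

Increase $b'$ slightly so that $b'_R\notin\mathrm{range}(A_{R,B})$ whenever the row set $R$ is larger than the column set $B$. This excludes only finitely many proper subspaces.

Consider a vertex $c$ of $\mathcal P(b')$ with support $B$ and tight rows $R$. Since $c$ is a vertex, $A_{R,B}$ has rank $|B|$. By the choice of $b'$, we have $|R|\le|B|$. Thus $A_{R,B}$ is invertible and $|B|=|R|\le m$.

**Part II: the certificates.** Use the vertices as labels, with $B_c=B$. The values $y_B$ determine the dual vector $\nu=(A_{R,B}^{\top})^{-1}o_B$. Let $\Omega_c$ be the set on which $\nu>0$, and let

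$$I_{c,i}(y_B)=\{y_i:\ o_i<\langle A_{R,i},\nu\rangle\}.$$

If $c$ is valid for $(J,y)$, then every $x\in\mathcal P(b')$ supported in $J$ satisfies

$$\langle o,x\rangle\le\langle\nu,A_Rx\rangle\le\langle\nu,b'_R\rangle=\langle o,c\rangle.$$

Equality forces $x$ to be supported in $B$ with all rows of $R$ tight, so $x=c$. Hence a valid label is the unique maximizer among points supported in $J$. This is the uniqueness required by Definition 3.

For $J=[d]$, LP duality shows that an optimal vertex satisfies the defining inequalities weakly. Equality in any of them confines $o$ to one of finitely many hyperplanes. The system is therefore complete, and Theorem 4.2(b) applies to its release.

**Part III: passing to the limit.** Post-process the release by rounding $c$ to the nearest vertex $v$ of $\mathcal P(b)$ and keeping $Y$ on $B_c\cap\mathrm{supp}(v)$.

Almost surely, $o$ has a unique maximizer $x^{(t)}$ over $\mathcal P(b)$. Since $\mathcal P(b')\supseteq\mathcal P(b)$, we have $c\to x^{(t)}$ as $b'\to b$. The post-processed output thus eventually equals $(x^{(t)},\pi_{\mathrm{supp}(x^{(t)})}(Y))$. In turn, $x^{(t)}=\hat x$ for all sufficiently large $t$, almost surely.

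In both limits the output laws converge in total variation, so (4) is preserved. □

### 5.2. Thin sparsity models

A system with $h$ rows is $h$-thin. Stacking an $m_1$-thin system and an $m_2$-thin system gives an $(m_1+m_2)$-thin system. The next lemma handles the main exponential-size descriptions.

**Lemma 5.2.** *(i) The independent-set polytope of a loopless matroid of rank at most $k$ has a $k$-thin description. (ii) In any graph, the polytope of matchings with at most $k$ edges has a $(4k+1)$-thin description.*

*Proof.* Write $x(F)=\sum_{i\in F}x_i$, and let $\xi>0$ be arbitrarily small.

(i) The rows are $x(F)\le\mathrm{rk}(F)$ for nonempty flats $F$ [21]. Relax the right side to $h(\mathrm{rk}\,F)$, where $h(s)=s+\xi\sqrt s$. If two flats $F,F'$ are incomparable, then

$$x(F)+x(F')\le h(\mathrm{rk}(F\cap F'))+h(\mathrm{rk}(F\cup F'))<h(\mathrm{rk}\,F)+h(\mathrm{rk}\,F').$$

The first inequality uses the rows of $F\cap F'$ and of the closure of $F\cup F'$. The second uses submodularity, strict concavity of the increasing function $h$, and the fact that $F\cap F'$ has smaller rank than both flats. Tight flats therefore form a chain, which has at most $k$ members.

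(ii) The rows are the degree constraints, the constraint $\|x\|_1\le k$, and

$$x(E[U])\le(|U|-1)/2\qquad\text{for odd vertex sets }U\text{ with }|U|\ge3,$$

where $E[U]$ is the set of edges inside $U$. The cardinality row creates no fractional vertex, because adjacent vertices of the matching polytope differ in size by at most one [21].

Relax the odd-set bounds to $h(|U|)$, where $h(s)=(s-1)/2+\xi\sqrt{s-1}$. Let $U,W$ be intersecting odd sets, neither containing the other. Then $x(E[U])+x(E[W])$ is at most

$$\begin{cases}h(|U\cap W|)+h(|U\cup W|),&|U\cap W|\text{ odd},\\ h(|U\setminus W|)+h(|W\setminus U|)+|U\cap W|,&|U\cap W|\text{ even}.\end{cases}$$

The even case uses the degree constraints on $U\cap W$. Both expressions are smaller than $h(|U|)+h(|W|)$. Hence any two tight odd sets are nested or disjoint.

A maximal tight set $U$ contains at most $|U|-1\le2x(E[U])$ tight sets, including itself. There are thus at most $2k$ tight odd sets. At most $2k$ degree constraints are tight, and the cardinality row adds one. □

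The following polytopes are consequently thin.

- Common independent sets of two matroids, of size at most $k$, have $m=2k$. Here we truncate both matroids and use Edmonds' intersection theorem [21]. This covers arborescences and sparsity budgets on two different hierarchies of groups.
- Perfect matchings with $k$ edges have $m=4k+1$.
- The Held–Karp polytope on $k$ cities has $m=2k$. It is a face of the system formed by the degree bounds and the graphic matroid on all cities but one.

If one of these values exceeds $d$, the proof of Theorem 5.1 allows $m=d$ instead.

### 5.3. The Utility Bound of the DP-LP-HT

Assume from now on that $\psi(t)=t$ and $\mathcal P\subseteq\{x\in[0,1]^d:\|x\|_1\le k\}$. The *error* of $\hat x$ is $\max_{x\in\mathcal P}\langle w,x\rangle-E\langle w,\hat x\rangle$.

**Theorem 5.3.** *The error of Algorithm 1 is at most $\sigma k\sqrt{2\Lambda_k}$. If $\mathcal P$ is $m$-thin with $k\le m=O(k)$, and $\ell\le k$, then the $(\epsilon,\delta)$-DP calibration (3) gives error*

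$$O\big(\Delta k^{3/2}\Lambda_k\sqrt\ell/\epsilon\big).$$

*Proof.* By optimality of $\hat x$ for $Y$, the error is at most $\sigma E\max_{x\in\mathcal P}\langle Z,x\rangle$. The polytope lies in the convex hull of at most $e^{k\Lambda_k}$ indicator vectors, each of squared norm at most $k$. The Gaussian maximal inequality bounds the expectation by $k\sqrt{2\Lambda_k}$. □

**Corollary 5.3.1** (Computational Complexity). *Algorithm 1 uses $d$ Gaussian draws and one call to a non-private solver. It runs in polynomial time for the models of Section 5.2, given independence oracles for the matroids.*

For the lower bound, we regard $w\in\mathbb R^d$ itself as the input, and call $w,w'$ adjacent when $\|w-w'\|_\infty\le\Delta$. Put

$$W(\mathcal P)=E\max_{x\in\mathcal P}\langle\xi,x\rangle,$$

where the $\xi_i$ are independent with density $\frac12e^{-|t|}$.

**Theorem 5.4.** *Let $H=\log(d/k)\ge25$ and $W(\mathcal P)\ge kH/2$, and suppose $e^{-k/4000}\le\delta\le\epsilon^2/k$. Every $(\epsilon,\delta)$-DP mechanism with outputs in $\mathcal P$ has, on some input, error at least*

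$$\frac{\Delta k^{3/2}H\sqrt\ell}{500\,\epsilon}.$$

*Proof.* By scaling, take $\Delta=1$. Set $R=\lfloor\ell/(2\epsilon)\rfloor$ and $s=\sqrt{k\ell}/(125\epsilon)$. The hypotheses give $\ell/(4\epsilon)\le R\le s$. Suppose that $\mathcal M$ has error at most $skH/4$ on every input.

Let $w=s\xi$, let $\omega$ be an independent uniform sign vector, and put $v=w+R\omega$. Define

$$\phi(t)=\min\Big\{1,\frac{(t-R)_+}{sH}\Big\},\qquad T(x)=\sum_ix_i\,\omega_i\,\phi(w_i).$$

We bound $E\,T(\hat x)$ from both sides, where $\hat x=\mathcal M(v)$.

**Part I: accuracy.** Jensen's inequality gives $E\max_{\mathcal P}\langle v,\cdot\rangle\ge sW(\mathcal P)$. Hence $E\langle v,\hat x\rangle\ge skH/4$. For each $i$,

$$v_i\le R+sH\phi(v_i)+(w_i-sH)_+,$$

and the last term has mean $sk/(2d)$. Multiplying by $\hat x_i$ and summing shows that

$$E\sum_i\hat x_i\phi(v_i)\ge k\Big(\frac14-\frac3{2H}\Big).$$

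Whenever $\phi(v_i)>0$, we have $v_i>R$, and so $E[\omega_i\mid v]=\tanh(R/s)\ge3R/(4s)$. Also $|\phi(w_i)-\phi(v_i)|\le R/(sH)$. Since $\hat x$ and $\omega$ are independent given $v$,

$$E\,T(\hat x)\ge\frac{Rk}s\Big(\frac3{16}-\frac{17}{8H}\Big)\ge\frac{Rk}{10s}\ge\frac{25}8\sqrt{k\ell}. \tag{9}$$

**Part II: privacy.** The pair $(w,\mathcal M(w))$ is independent of $\omega$. Hoeffding's inequality gives $\mathbb P[T(\mathcal M(w))>t]\le e^{-t^2/(2k)}$.

The inputs $w$ and $v$ are $R$ adjacent steps apart. Apply group privacy for fixed $(w,\omega)$ and then average:

$$\mathbb P[T(\hat x)>t]\le e^{\epsilon R}\big(e^{-t^2/(2k)}+\delta/\epsilon\big)\le e^{\ell/2-t^2/(2k)}+k^{-1/2}.$$

Because $T\le k$, integration yields

$$E\,T(\hat x)\le\sqrt{k\ell}+\sqrt{\pi k/2}+\sqrt k<3\sqrt{k\ell}.$$

This contradicts (9). □

**Corollary 5.4.1.** *In the parameter range of Theorem 5.4, the minimax error is*

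$$\Theta\Big(\frac{\Delta k^{3/2}\log(d/k)\sqrt{\log(1/\delta)}}{\epsilon}\Big)$$

*for top-$k$ selection, for perfect matchings in $K_{k,k}$, and for the Held–Karp polytope on $k$ cities. Algorithm 1 attains it.*

*Proof.* Only the condition on $W$ remains to be checked. Write $\xi$ as a difference of two independent vectors of standard exponentials, and choose a solution greedily using the first vector. The second vector costs $k$ in expectation. A greedy step among $j$ previously unexamined coordinates gains at least $\log j$ in expectation.

For top-$k$ selection, take one coordinate from each of $k$ disjoint blocks. For matchings, proceed row by row. For the Held–Karp polytope, build a tour one city at a time. The resulting lower bounds on $W$ are

$$k\log\lfloor d/k\rfloor-k,\qquad\log k!-k,\qquad\log(k-1)!-k.$$

Each is at least $kH/2$ when $H\ge25$. □

**Remark 5.5.** Wolsey's argument [26] rounds a Held–Karp solution at random, without consulting the costs, and loses a factor of at most $3/2$ in expectation on metric instances. Applying Algorithm 1 to the negated costs therefore gives a private tour of expected length $\frac32\mathrm{OPT}+O(\Delta k^{3/2}\log k\sqrt\ell/\epsilon)$ for $\ell\le k$.

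### 5.4. The role of thinness

Thinness cannot be weakened to the requirement that $\mathcal P$ have sparse vertices.

**Proposition 5.6.** *For $d=10^5k^3$, there is a polytope with $k$-sparse $0/1$ vertices on which Algorithm 1, with $\Delta=1$, is not $(1,1/2)$-DP for any $0<\sigma<k/20$.*

*Proof.* Let $p_0=\mathbb P[Z_1>\sqrt k]\ge e^{-k/2}/(6\sqrt k)$. Draw $N=\lceil1000/p_0\rceil$ independent uniform $k$-subsets $B_a$, and set $X_a=\sum_{i\in B_a}Z_i$.

Two subsets overlap in $j$ elements with probability at most $(k^2/d)^j$. Given this overlap, a tail bound for $X_a+X_{a'}$ shows that both sums exceed $k$ with probability at most

$$e^{-k^2/(k+j)}\le36ke^jp_0^2.$$

For $j=0$ the probability is $p_0^2$. The number of sums exceeding $k$ thus has relative variance at most

$$\frac1{Np_0}+36k\sum_{j\ge1}(ek^2/d)^j\le0.002.$$

Also $N\,\mathbb P[X_a>k+20]\le1001e^{-20}$. By Chebyshev's inequality and averaging, some fixed family satisfies $k<\max_aX_a\le k+20$ with probability at least $0.99$.

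Let $\mathcal P$ be the convex hull of $0$ and the indicators of this family. On $w=-\sigma\mathbf 1$, the output is nonzero with probability at least $0.99$. On the adjacent input $w-\mathbf 1$, it is zero with probability at least $0.99$. □

## 6. The DP-OP-Lasso

Certificates also apply when the constraints on the noise depend on the data. We show this for objective perturbation (OP).

Let $f_z(x)=\chi_z(\langle a_z,x\rangle)$, where $\|a_z\|_\infty\le1$. Assume that $\chi_z$ is twice continuously differentiable, with $|\chi_z'|\le1$ and $0\le\chi_z''\le1$. Logistic regression is an example.

**Algorithm 2** DP-OP-Lasso

1. **Input:** a dataset $S$, a support limit $m$, a public penalty $\lambda>0$, and $\epsilon,\delta$.
2. Set $\epsilon_1=\epsilon/300$, $\delta_1=\delta/8$, $\gamma=m/\epsilon_1$ and $\sigma^2=\sigma^2(m,2,\epsilon_1,\delta_1)$.
3. Draw $Y=\sigma Z$ and put $F_S(x)=nf(x)+\frac\gamma2\|x\|^2$.
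4. Compute $\hat x=\arg\min_x\{F_S(x)+\lambda\|x\|_1-\langle Y,x\rangle\}$.
5. **Output** $\perp$ if $\|\hat x\|_0>m$ or if an independent event of probability $0.01$ occurs. Otherwise output $\hat x$.

### 6.1. Differential Privacy Guarantee of the DP-OP-Lasso

**Theorem 6.1.** *Algorithm 2 is $(\epsilon,\delta)$-DP.*

*Proof.* **Part I: the certificates.** Fix $S$. A label consists of a support $B$ with $|B|\le m$ and a sign vector $\omega\in\{\pm1\}^B$. On the corresponding open orthant of $\mathbb R^B$, strong convexity makes

$$x\mapsto y_B=\nabla_BF_S(x)+\lambda\omega$$

a diffeomorphism onto its image, which we take as $\Omega_c$. For $i\notin B$, let

$$I_{c,i}=[\partial_iF_S(x)-\lambda,\ \partial_iF_S(x)+\lambda].$$

Validity for $(J,y)$ says that $x$ satisfies the optimality conditions of the problem restricted to $\mathbb R^J$. That minimizer is unique, so this is a certificate system.

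Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. If $Y$ had mean $v$, the density of $\hat x$ on this orthant would be $\det\nabla^2_{BB}F_S(x)\cdot\Gamma_S(x,v)$, where

$$\Gamma_S(x,v)=\prod_{i\in B}\varphi_\sigma\big(\partial_iF_S(x)+\lambda\omega_i-v_i\big)\prod_{i\notin B}\mathbb P[v_i+\sigma Z_i\in I_{c,i}].$$

**Part II: changing an example.** Suppose $S'$ replaces an example with features $a$ by one with features $a'$. Then

$$\nabla F_S(x)-\nabla F_{S'}(x)=ta-t'a'$$

for some $t,t'\in[-1,1]$ depending on $x$. Hence $\Gamma_{S'}(x,0)=\Gamma_S(x,ta-t'a')$. Each factor of $\Gamma_S$ is log-concave in $v$, so

$$\Gamma_{S'}(x,0)\ge\min_{v=\pm a\pm a'}\Gamma_S(x,v).$$

These four vectors do not depend on $x$, and each has $\|v\|_\infty\le2$. Apply Theorem 4.2(b) and Lemma 3.1 to the means $0$ and $v$, for each of the four. Outside a set of sparse outputs of probability at most $4\delta_1$ under $S$, we obtain

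$$\Gamma_S(x,0)\le e^{\epsilon_1}\Gamma_{S'}(x,0).$$

The replaced example contributes a rank-one matrix of norm at most $m$ to $\nabla^2_{BB}F_S$. The remaining part dominates $\gamma\mathbf I$ and is dominated by $\nabla^2_{BB}F_{S'}$. The ratio of determinants is therefore at most $1+m/\gamma\le e^{\epsilon_1}$. For every set $O$ of $m$-sparse vectors, it follows that

$$\mathbb P_S[\hat x\in O]\le e^{2\epsilon_1}\mathbb P_{S'}[\hat x\in O]+4\delta_1. \tag{10}$$

**Part III: the symbol $\perp$.** Apply (10) to the set of all $m$-sparse vectors, with $S$ and $S'$ exchanged. Since $\mathbb P_{S'}[\perp]\ge0.01$,

$$\mathbb P_S[\perp]\le\mathbb P_{S'}[\perp]+3\epsilon_1+4\delta_1\le e^\epsilon\,\mathbb P_{S'}[\perp]+4\delta_1.$$

Combining this with (10) proves the theorem. □

### 6.2. The Utility Bound of the DP-OP-Lasso

The support estimate below follows the classical approach for the Lasso [2].

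**Theorem 6.2.** *Let Assumption 2 hold at level $s=m+1$, with $m\ge17\kappa k^*$. Suppose that*

$$\lambda\ge2\max\Big\{n\|\nabla f(x^*)\|_\infty+\sigma\sqrt{2\log(100d)},\ \frac{\gamma\|x^*\|}{\sqrt{k^*}}\Big\},\qquad r>\frac{2\lambda\sqrt{k^*}}{n\rho_s}.$$

*With probability at least $0.98$, Algorithm 2 outputs $\hat x$ and $\|\hat x-x^*\|\le2\lambda\sqrt{k^*}/(n\rho_s)$.*

*Proof.* Put $h=F_S-\langle Y,\cdot\rangle$ and $\mu=n\rho_s+\gamma$. With probability at least $0.99$,

$$\nabla h(x^*)=g+\gamma x^*\quad\text{with}\quad\|g\|_\infty\le\lambda/2.$$

We work on this event. Take $J\supseteq\mathrm{supp}(x^*)$ with $|J|\le m+1$, and let $x$ minimize $h+\lambda\|\cdot\|_1$ over $\mathbb R^J$. Set

$$u=x-x^*,\qquad D=\langle\nabla h(x)-\nabla h(x^*),u\rangle.$$

Optimality gives $\nabla_Jh(x)=-\lambda\omega$ for a subgradient $\omega$ of the $l_1$-norm at $x$. Thus $D=-\langle\lambda\omega+g,u\rangle-\gamma\langle x^*,u\rangle$. Coordinates outside $\mathrm{supp}(x^*)$ contribute nonpositive terms, so $D\le2\lambda\sqrt{k^*}\|u\|$.

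Convexity and local strong convexity give $D\ge\mu\|u\|\min\{\|u\|,r\}$. By the condition on $r$,

$$\|u\|\le2\lambda\sqrt{k^*}/\mu,\qquad D\le4\lambda^2k^*/\mu.$$

Convexity and smoothness on $\mathbb R^J$ now imply

$$\|\nabla_Jh(x)-\nabla_Jh(x^*)\|^2\le(nL_s+\gamma)D\le4\kappa\lambda^2k^*.$$

Each coordinate of $\mathrm{supp}(x)\setminus\mathrm{supp}(x^*)$ contributes at least $\lambda^2/4$ to the left side. Hence

$$|\mathrm{supp}(x)\cup\mathrm{supp}(x^*)|\le17\kappa k^*\le m.$$

Finally, choose the admissible set $J$ with the smallest optimal value. Adding any one coordinate to $\mathrm{supp}(x)\cup\mathrm{supp}(x^*)$ gives another admissible set, on which $x$ must also be optimal. Thus $x$ satisfies the optimality condition in every coordinate, and $x=\hat x$. The independent abort costs another $0.01$. □

**Remark 6.3.** Take $m=\Theta(\kappa k^*)$ with $\ell\le m$, and choose $\lambda$ within a constant factor of its lower bound. The error is then

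$$O\left(\frac{\sqrt{k^*}\,\|\nabla f(x^*)\|_\infty}{\rho_s}+\frac{k^*\big(\sqrt{\kappa\ell}\,\log d+\kappa\|x^*\|\big)}{\rho_s\,n\epsilon}\right).$$

In practice, $\lambda$ must be set from public upper bounds on $\|\nabla f(x^*)\|_\infty$ and $\|x^*\|$. The standard analysis of objective perturbation [12] needs noise proportional to $\sqrt d$ for these features. Unlike the iterative bounds in [3, 4] and Corollary 4.2.1, this bound has no factor for the number of iterations.

## 7. Conclusions

When a perturbed problem has a unique sparse certificate of optimality, its privacy cost is controlled by the size of that certificate. This gives a one-shot mechanism with minimax-optimal error for matchings and the Held–Karp relaxation, and the same upper bound for all matroid intersections. It also lets Gaussian hard thresholding and objective perturbation handle dense features with only logarithmic dependence on the dimension.

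We have not optimized the constants. We do not prove the $k^{3/2}$ rate for arbitrary families of supports, and Proposition 5.6 shows that such a result would require a different mechanism.
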